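# Sublinear-Time Maintenance of a Uniform Spanning Tree of an Evolving Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform spanning trees and rooted spanning forests underlie many estimators in network analysis, including those for the forest matrix. Once the graph changes, a stored sample has the wrong distribution. For general sparse graphs, we know of no earlier repair that is faster than drawing a new tree. In this paper, we prove that a polynomially faster repair exists. There is an absolute constant $\delta>0$ such that a spanning tree of any connected undirected graph with at most $m$ edges can be maintained explicitly under edge insertions and deletions in $\widetilde O(m^{1-\delta})$ amortized expected time. For any fixed $c$, the tree is within total variation distance $m^{-c}$ of uniform after every update. The proof rests on a stability theorem: a slightly noisy copy of a uniform tree says almost nothing about an update, once a small set of edges is hidden. For digraphs, we show that keeping a spanning converging forest uniform takes $\Theta(n^{1/3})$ expected arc changes per update in the worst case.

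## 1 Introduction

The Laplacian matrix $L$ of a graph is closely tied to its random spanning trees. Effective resistances are edge probabilities of a uniform spanning tree [19]. The entries of the forest matrix $\Omega=(I+L)^{-1}$ are root probabilities of a uniform spanning converging forest [2], which is a spanning tree of the graph with one extra node attached. These identities turn tree samplers into estimators for centrality, proximity and opinion dynamics.

On a fixed graph, sampling is well understood. Wilson's algorithm [3] draws a converging forest in $O(n)$ expected time [1], and a spanning tree of any undirected graph can be drawn in nearly linear time [4, 5].

Real networks, however, change. Sun, Zhou and Zhang [1] asked whether samples can be adapted to an edge update without being redrawn. They copy and edit the forests in a list, and prove that all forests of the new graph are equally likely to appear in it. The members of their list become dependent, so their error bound for independent samples does not carry over. Independence would be preserved by a procedure that keeps a *single* sample uniform.

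We study this problem for uniform spanning trees of arbitrary undirected graphs, which include undirected converging forests as a special case. No expansion, degree bound or absorbing node is assumed. Our contributions are as follows.

(i) For static graphs, we show that conditioning on a noisy copy of a uniform tree almost preserves an effective resistance, provided no observed edge carries much of the energy (Theorem 4.2).

(ii) For evolving undirected graphs, we maintain a uniform spanning tree, up to any inverse polynomial error, in $\widetilde O(m^{1-\delta})$ amortized expected time per update (Theorem 5.4). On sparse graphs this is less than the time needed to write the tree down.

(iii) For evolving digraphs, the setting of [1], we prove that the optimal expected number of arc changes per update is $\Theta(n^{1/3})$ (Theorem 6.1). An explicitly stored uniform forest therefore cannot be updated in constant time.

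## 2 Related Work

In this section, we review earlier results and name the ideas that we borrow.

Schild [4] gave an almost linear time sampler for spanning trees, and Anari et al. [5] a nearly linear one. Anari, Liu and Vuong [6] need only $\widetilde O(n)$ time per tree once upper bounds on the edge probabilities are known. Sparse graphs are thus the main obstacle to sublinear time. The results of Feder and Mihail [8] imply that one edge exchange per update suffices in principle, but do not say how to find it quickly. Dynamic samplers are known for graphical models with weak local interactions [9]. There are also dynamic algorithms for effective resistances and related quantities [10, 12, 13], which maintain numerical estimates rather than samples.

The closest ideas to ours are due to Schild [4] and to Li and Schild [14]. They use the fact that resistances are martingales when tree edges are revealed, and they choose low-energy edges adaptively for terminals known in advance. Our terminals arrive after the observation has been made, so we must control an observation that does not adapt to them. Gradual noisy observation comes from stochastic localization [15], and our conclusion is in the spirit of noise sensitivity [16]. The tail bound uses Talagrand's convex distance, with a variance argument as in [17]. Random terminals with short walks come from [10], and a different locator for high-energy edges appears in [11]. Estimating ratios by telescoping products is classical [18].

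## 3 Preliminaries

In this section, we fix notation and state the known tools. The standard facts can be found in [19, 20].

### 3.1 Graph and Laplacian Matrix

A *network* $H$ is a connected undirected loopless multigraph with conductances $w_f>0$. A *graph* is a network with all $w_f=1$. Orient the edges arbitrarily, and let $b_f$ be the incidence vector of $f$. Put
$$L_H=\sum_f w_fb_fb_f^\top,\qquad \nabla_f\varphi=b_f^\top\varphi,\qquad \mathcal E_H(\varphi)=\varphi^\top L_H\varphi .$$

The unit current from $u$ to $v$ has potential $\varphi=L_H^+(e_u-e_v)$. Its energy $\mathcal E_H(\varphi)$ is the effective resistance $R=R_H(u,v)$. No potential difference exceeds $R$, and no current $w_f|\nabla_f\varphi|$ exceeds $1$. The *share* of $f$ is $a_f=w_f(\nabla_f\varphi)^2/R$. The shares sum to $1$.

The matrix $\Pi_H$ with entries $\sqrt{w_fw_g}\,b_f^\top L_H^+b_g$ is the orthogonal projection onto the vectors $(\sqrt{w_f}\nabla_f\varphi)_f$. Its diagonal entries are the leverage scores $\ell_f(H)$. Let $H/W$ be $H$ with the nodes of $W$ identified. Then $\Pi_H-\Pi_{H/W}$ is the projection, of rank $|W|-1$, onto those vectors for which $\varphi$ is harmonic outside $W$.

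### 3.2 Random Spanning Trees

Write $w(S)=\prod_{f\in S}w_f$, and let $Z(H)$ be the sum of $w(T)$ over spanning trees. Put $\mu_H(T)=w(T)/Z(H)$. Kirchhoff's formula states that
$$R_H(u,v)=\frac1{Z(H)}\sum_F w(F),\tag{1}$$
where $F$ ranges over spanning forests with two trees that separate $u$ from $v$. Hence raising the conductance between $u$ and $v$ by $x$ multiplies $Z$ by $1+xR_H(u,v)$.

A tree $T\sim\mu_H$ is determinantal with kernel $\Pi_H$, meaning that $\mathbb P(S\subseteq T)=\det(\Pi_H)_{S,S}$. A determinantal set with a projection kernel has fixed size and is strongly Rayleigh. Every determinantal set with a symmetric kernel $0\preceq Q\preceq I$ is the restriction of one with a projection kernel on a larger ground set.

**Lemma 3.1 ([7]).** *For a strongly Rayleigh measure on $j$-element sets, the down-up walk has spectral gap at least $1/j$. Equivalently, if $i$ is a uniform element of the random set $S$, then every function $\Psi$ satisfies*
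$$\operatorname{Var}\Psi(S)\le j\,\mathbb E\operatorname{Var}\big(\Psi(S)\mid S\setminus\{i\}\big).$$

**Lemma 3.2 ([6]).** *Let $\mu$ be a strongly Rayleigh measure on sets of fixed size in a ground set of size $M$, with all marginals at most $q\le1/500$. Consider the step that adds a uniform element from outside the current set, and then drops one element with probability proportional to the $\mu$-weight of what remains. This step multiplies the relative entropy with respect to $\mu$ by at most $1-1/\big((1+Mq)\log^{O(1)}M\big)$.*

### 3.3 Algorithmic Tools

Throughout, $m$ is an upper bound on the number of edges. A quantity is *negligible* if it is at most $m^{-c'}$, where the constant $c'$ can be made as large as desired. The notation $\widetilde O$ hides powers of $\log m$ and the dependence on $c'$. Real arithmetic and random reals have unit cost.

For networks with polynomially bounded conductance ratios, we use the following results.

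- **(A1)** A tree can be drawn from $\mu_H$, with negligible total variation error, in time $\widetilde O(m)$ [5].
- **(A2)** In time $\widetilde O(m)$, all diagonal entries $x$ of $\Pi_H$, or of $\Pi_H-\Pi_{H/W}$, can be estimated by values in $[x,\,2x+m^{-c'}]$, with negligible failure probability. This is the random projection method of [21]. It applies because both matrices are orthogonal projections that can be multiplied by a vector using Laplacian solves.
- **(A3)** A link-cut tree supports edge exchanges, weight changes, and weighted sampling of an edge on a tree path, each in time $O(\log m)$ [22, 5].
- **(A4)** A prescribed initial spanning tree can be kept spanning under updates, by replacing only deleted tree edges. For at most $m$ updates, the total time is $\widetilde O(m)$ [23].

## 4 Noisy Spanning Trees of a Static Graph

In this section, we prove the stability theorem and develop two subroutines that make it usable.

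### 4.1 Noisy Copies and Posterior Networks

Fix a graph $G$, a set $A$ of *observed* edges, and $\theta\ge2$. The *noisy copy* $Y$ of an edge set $S$ is obtained from $S\cap A$ by flipping the membership of each $f\in A$ independently with probability $p=1/(1+\theta)$.

For $y\subseteq A$, let $G^y$ have conductance $\theta$ on $y$, conductance $1/\theta$ on $A\setminus y$, and conductance $1$ elsewhere. Call these conductances $w^y$. Then $\mathbb P(Y=y\mid S)=\kappa(y)w^y(S)$, where $\kappa(y)=\mathbb P(Y=y\mid S=\emptyset)$. For $T\sim\mu_G$, this gives
$$P_G(y):=\mathbb P(Y=y)=\kappa(y)\frac{Z(G^y)}{Z(G)},\qquad \operatorname{Law}(T\mid Y=y)=\mu_{G^y}.\tag{2}$$

### 4.2 Stability of Effective Resistance under Noise

In this subsection, fix $u\ne v$, put $R=R_G(u,v)$, and assume that $a_f\le\tau$ for every $f\in A$. Let $Y$ be the noisy copy of $T\sim\mu_G$. Let $R_y$ and $\varphi_y$ be the resistance and potential from $u$ to $v$ in $G^y$.

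**Lemma 4.1.** *There is an absolute constant $C_0$ such that*
$$\mathbb E\Big[(R_Y-R)^2+\sum_{f\in A}(\nabla_f\varphi_Y)^4\Big]\le\theta^{C_0}\tau R^2 .$$

**Proof.** *Step 1: a gradual observation.* Put $r=\lceil\log_2(4\theta)\rceil$ and $t_*=18\ln(4\theta)$. Give each $f\in A$ an independent rate-one Poisson clock and a score, initially $0$. At each ring the score moves by $\pm1$, unless it has already reached $\pm r$. It moves up with probability $2/3$ if $f\in T$, and with probability $1/3$ otherwise. At time $t_*$, guess whether $f\in T$ from the sign of its score, using a fair coin at zero.

Given $T$, the errors are independent and have a common probability $p'$. If $f\in T$, the unstopped score ever reaches $-r$ with probability $2^{-r}$. At time $t_*$ it satisfies
$$\mathbb E\,2^{-\mathrm{score}/2}=e^{-(1-2\sqrt2/3)t_*}\le e^{-t_*/18}.$$
Thus $p'\le2^{-r}+e^{-t_*/18}\le p$. So $Y$ can be generated from the guesses by further independent flips.

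The likelihood of the history up to any time is proportional to $w(T)$, where $w_f=2^{\mathrm{score}(f)}$ on $A$ and $w_f=1$ elsewhere. The posterior is therefore the tree measure with conductances $w$.

*Step 2: growth of the fourth moment.* Let $\Pi,\ell,\varphi$ refer to the current posterior network, and put
$$z_f=\sqrt{w_f}\,\nabla_f\varphi,\qquad \Phi=\sum_{f\in A}z_f^4 .$$
When the score of $g$ moves, $w_g$ doubles with probability $(1+\ell_g)/3$ and halves with probability $(2-\ell_g)/3$. In these two cases set $\xi=1/(1+\ell_g)$ and $\xi=-1/(2-\ell_g)$, respectively. Then $\mathbb E\xi=0$ and $|\xi|\le1$.

By the Sherman–Morrison formula, the resistance changes by $-\xi z_g^2$, and
$$z_f'=z_f-\xi\,\Pi_{fg}z_g\quad(f\ne g),\qquad |z_g'|\le\sqrt2\,|z_g| .$$
For real $z$ and $x$ we have $\mathbb E(z-\xi x)^4\le z^4+8z^2x^2+3x^4$. The drift of $\Phi$ is therefore at most
$$8\sum_{f,g\in A}\Pi_{fg}^2z_f^2z_g^2+3\sum_{f,g\in A}\Pi_{fg}^4z_g^4+3\sum_{g\in A}z_g^4\le14\Phi .$$
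Here we used $2z_f^2z_g^2\le z_f^4+z_g^4$, and the fact that $(\Pi_{fg}^2)$ has row and column sums at most $1$.

Initially $\Phi\le\tau R^2$, so $\mathbb E\Phi(t)\le e^{14t}\tau R^2$. The resistance is a martingale whose variance grows at rate at most $\mathbb E\Phi(t)$. Since $w_f\ge2^{-r}$, the final network satisfies
$$\mathbb E\Big[(R(t_*)-R)^2+\sum_{f\in A}(\nabla_f\varphi(t_*))^4\Big]\le(1+4^r)e^{14t_*}\tau R^2\le\theta^{C_0}\tau R^2.\tag{3}$$

*Step 3: passing to $Y$.* Fix nodes $x\ne x'$. Repeat the experiment with $T$ replaced by a uniform two-tree forest that separates them. By (1), the likelihood ratio of the full history between the two experiments is $R_w(x,x')/R_G(x,x')$. The likelihood ratio of $Y$ is $R_{G^Y}(x,x')/R_G(x,x')$.

Both experiments generate $Y$ from the history by the same rule. Hence
$$R_{G^Y}(x,x')=\mathbb E[R_w(x,x')\mid Y].$$
Each $\nabla_f\varphi$ is a fixed linear combination of four effective resistances, so it obeys the same identity. Jensen's inequality and (3) finish the proof. ∎

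We now strengthen this moment bound to an exponential tail.

**Theorem 4.2.** *There is an absolute constant $C\ge1$ such that, for every integer $s\ge1$,*
$$\mathbb P\big(|R_Y-R|>s\,\theta^C\tau^{1/4}R\big)\le2^{-s}.$$

**Proof.** The set $Y$ is determinantal with kernel $pI+(1-2p)(\Pi_G)_{A,A}$. Write $Y=S\cap A$, where $S$ has a projection kernel. In Lemma 3.1, bound the conditional variance of $\Psi(S\cap A)$ by its mean square deviation from $\Psi((S\setminus\{i\})\cap A)$. This gives
$$\operatorname{Var}\Psi(Y)\le\mathbb E\sum_{f\in Y}\big(\Psi(Y)-\Psi(Y\setminus\{f\})\big)^2\le\theta\,\mathbb E\sum_{f\in A}\big(\Psi(Y)-\Psi(Y\triangle\{f\})\big)_+^2.\tag{4}$$
The second inequality holds because one flip changes $P_G(y)$ by a factor of at most $\theta$.

Put $\sigma=(2\theta^{C_0}\tau)^{1/4}$. Let $\mathcal Y$ be the set of $y$ with
$$|R_y-R|\le\sigma^2R\qquad\text{and}\qquad\max_{f\in A}|\nabla_f\varphi_y|\le\sigma\sqrt R .$$
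Lemma 4.1 and Markov's inequality give $\mathbb P(Y\in\mathcal Y)\ge1/2$. Define the convex distance
$$d(y)=\max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{y'\in\mathcal Y}\ \sum_{f\in y\triangle y'}\alpha_f .$$
If $\alpha$ is optimal for $y$, flipping $f$ lowers $d$ by at most $\alpha_f$. Thus $\sum_f(d(y)-d(y\triangle\{f\}))_+^2\le1$.

For $x\ge0$, apply (4) to $\Psi=\min\{(d-x)_+,\,2\sqrt\theta\}$. This function vanishes with probability at least $1/2$, so
$$2\theta\,\mathbb P\big(d\ge x+2\sqrt\theta\big)\le\operatorname{Var}\Psi\le\theta\,\mathbb P(d>x).$$
Iterating gives $\mathbb P(d>2s\sqrt\theta)\le2^{-s}$.

For any $y$ and $y'$, the resolvent identity reads
$$R_y-R_{y'}=\sum_{f\in y\triangle y'}(w^{y'}_f-w^y_f)\,\nabla_f\varphi_y\,\nabla_f\varphi_{y'} .$$
Moreover, $\sum_f(\nabla_f\varphi_y)^2\le\theta R_y\le\theta^2R$. Take $\alpha_f=|\nabla_f\varphi_y|/(\theta\sqrt R)$, and let $y'\in\mathcal Y$ attain the minimum for this $\alpha$. Then
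$$|R_y-R|\le\big(\sigma^2+\theta^2\sigma\,d(y)\big)R .$$
If $\sigma\le1$ and $d(y)\le2s\sqrt\theta$, this is at most $3s\theta^{5/2}\sigma R$. If $\sigma>1$, the same bound follows from $R_y\le\theta R$. Choosing $C$ large enough completes the proof. ∎

### 4.3 Locating High-Energy Edges

Theorem 4.2 requires edges with large shares to be left unobserved. The following *locator* finds a superset of them. Its preprocessing time does not grow with the accuracy parameter $K$, which is essential for amortization.

**Lemma 4.3.** *Let $2\le K\le m$, and let $H$ have conductances in $[1/K,K]$. Preprocessing in time $\widetilde O(m)$ produces an edge set $X$ with $\mathbb E|X|=O(m/K)$. A query is a set $W$ of at most $K$ nodes, independent of the preprocessing. It returns an edge set $N$ in expected time $\widetilde O(K^{47})$.*

*Except with negligible probability, $|N|=\widetilde O(K^{21})$ and the following holds. Let $H'$ be any network obtained from $H$ by inserting, deleting or reweighting edges inside $W$, with total absolute conductance change at most $K$. Then for every unchanged edge $f\notin X\cup N$:*

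*(a) the share of $f$ in $H'$ is at most $1/K$ for every pair of distinct $u,v\in W$;*

*(b) $|\ell_f(H')-\ell_f(H)|\le1/K$.*

**Proof.** Put $\lambda=K^{-11}$, $\beta=K^{-12}$ and $\gamma=K^{-8}$.

*Preprocessing.* Mark each edge independently with probability $\beta$. Let $\Gamma$ consist of one fixed node and the endpoints of the marked edges. The diagonal entries $\lambda_f$ of $\Pi_H-\Pi_{H/\Gamma}$ sum to $|\Gamma|-1$. Using (A2), find a set $X$ that contains all edges with $\lambda_f>\lambda$ and only edges with $\lambda_f\ge\lambda/4$. Then $\mathbb E|X|=O(\beta m/\lambda)=O(m/K)$.

*Query.* From each $x\in W$, run $O(\gamma^{-1}\log m)$ random walks in $H$ until they hit $\Gamma$. Return the set $N$ of traversed edges. Except with negligible probability, $N$ contains every edge that the walk from some $x\in W$ traverses with probability at least $\gamma$.

Generate each walk independently of the marks. It can continue after traversing $j$ distinct edges only if none of them is marked, which has conditional probability $(1-\beta)^j$. This gives the bound on $|N|$.

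To bound the wait for the next new edge, redirect all untraversed edges to a sink. The resistance to the sink is at most $(j+1)K$. Each old edge is therefore crossed at most $2(j+1)K^2$ times in expectation before a new edge is found. So a walk takes $O(K^2\beta^{-3})$ expected steps, which gives the time bound.

*Proof of (a).* Let $\varphi$ and $R$ be the potential and resistance from $u$ to $v$ in $H'$. We prove the stronger bound $a_f\le K^{-3}$. Since $a_f\le\min\{w_fR,\,1/(w_fR)\}$, we may assume that $K^{-4}\le R\le K^4$.

The vector $L_H\varphi$ is supported on $W$, and
$$\|L_H\varphi\|_1\le2+2KR,\qquad \mathcal E_H(\varphi)\le R+KR^2 .$$
Decompose $\varphi$ in $H$ as
$$\varphi=\psi+\sum_{x\in W\setminus\Gamma}(L_H\varphi)_x\,g_x .$$
Here $\psi$ is the harmonic extension of $\varphi|_\Gamma$, and $g_x$ is the potential of the unit current from $x$ to the grounded set $\Gamma$.

Since $f\notin X$, we have $w_f(\nabla_f\psi)^2\le\lambda\mathcal E_H(\psi)\le\lambda\mathcal E_H(\varphi)$. The current $w_f\nabla_fg_x$ is the expected signed indicator of $f$ on the loop-erased walk from $x$ to $\Gamma$ [19]. Since $f\notin N$, its absolute value is at most $\gamma$. Consequently,
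$$a_f\le2\lambda(1+KR)+\frac{2K\gamma^2(2+2KR)^2}{R}\le4\lambda K^5+32\gamma^2K^7\le K^{-3}.$$

*Proof of (b).* Put $g=L_{H'}^+b_f$. The difference $\ell_f(H')-\ell_f(H'/W)$ equals $w_f$ times the energy of the harmonic extension of $g|_W$. Let $c_{uv}$ be the conductances of the Schur complement of $H'$ onto $W$. Then
$$\ell_f(H')-\ell_f(H'/W)=w_f\sum_{\{u,v\}\subseteq W}c_{uv}\big(g(u)-g(v)\big)^2 .$$
We have $c_{uv}\le1/R_{H'}(u,v)$. By the symmetry of $L_{H'}^+$, each term is thus at most the share of $f$ for the pair $u,v$. The difference therefore lies in $[0,1/K]$. The same is true for $H$, and $H/W$ agrees with $H'/W$ apart from loops. This proves (b). ∎

### 4.4 Fast Sampling from a Concentrated Measure

For large $\theta$, the posterior in (2) has little entropy. The next lemma shows that such a measure can be sampled without touching most of the tree.

**Lemma 4.4.** *Let $H$ have polynomially bounded conductance ratios, and let $500\le\theta\le m$ be an integer. Let the rates $\rho_f\in[\ell_f(H),1]$ be multiples of $1/\theta$. Suppose a spanning tree $T_*$ is stored in a link-cut tree with weights $\rho_f/w_f$, and the other edges in a search tree with weights $\rho_f$.*

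*Then a tree can be drawn from $\mu_H$ with negligible error, as a list of differences from $T_*$, in expected time*
$$\widetilde O\Big(1+\log\frac1{\mu_H(T_*)}+\sum_f\rho_f\big(1-\ell_f(H)\big)\Big).\tag{5}$$

**Proof.** Run the following chain from $T_*$. Each non-tree edge $f$ is added at rate $\rho_f$. An edge $g$ of the resulting cycle is then dropped with probability proportional to $\rho_g/w_g$. Each event costs $O(\log m)$ time by (A3), and all events can be undone afterwards.

Split each $f$ into $\theta\rho_f$ equal parallel copies. There are $M=\theta\sum_f\rho_f\ge\theta(n-1)$ copies, each with leverage at most $1/\theta$. Our chain is the image of the chain of Lemma 3.2 in which every non-tree copy is added at rate $1/\theta$. Adding a copy of a current tree edge has no effect on the image, so those events need not be simulated.

The total rate of the split chain is at least $M/(2\theta)$. By Lemma 3.2, relative entropy decays at rate at least $1/\log^{O(1)}m$. It is initially polynomial in $m$. By Pinsker's inequality, a time horizon of $\widetilde O(1)$ suffices.

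It remains to bound the event rate $Q(T)=\sum_{f\notin T}\rho_f$. The relative entropy of our chain never exceeds its initial value. The Gibbs variational inequality therefore gives, at every time,
$$\mathbb EQ\le\log\frac1{\mu_H(T_*)}+\log\mathbb E_{\mu_H}e^Q .$$
The complement of the tree is determinantal with kernel $I-\Pi_H$. Hadamard's inequality then gives
$$\mathbb E_{\mu_H}e^Q\le\prod_f\big(1+(e^{\rho_f}-1)(1-\ell_f)\big)\le\exp\Big(2\sum_f\rho_f(1-\ell_f)\Big).$$
This proves (5). ∎

## 5 Fast Maintenance of a Uniform Spanning Tree for Evolving Graphs

In this section, we combine the three ingredients into a dynamic algorithm.

### 5.1 Problem Statement

A graph on a fixed node set undergoes edge insertions and deletions. It stays connected and has at most $m$ edges. The update sequence is unknown in advance and does not depend on the random choices of the algorithm. After each update, the algorithm lists the edges that enter and leave its tree. At each time, the tree must be nearly uniform in the current graph. Trees at different times may be dependent.

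### 5.2 Edge Insertion and Deletion

We work in phases of $k=\lceil m^\delta\rceil$ updates. With $C$ from Theorem 4.2, set
$$\theta=k^6,\qquad K=\lceil(2k^3\theta^C)^4\rceil,\qquad K'=K^{24}.$$
All exponents in the terms $k^{O(1)}$ below are absolute constants. We choose $\delta>0$ so small that these terms are $O(\sqrt m)$. We may assume that $m$ is large.

Let $G_0,G_1,\dots$ be the graphs of a phase, with each inserted edge regarded as new. The idea is to keep the noisy copy of an old tree and to draw the new tree from its posterior in the new graph. A rejection step removes the small remaining bias.

> **Algorithm 1: Prepare$(G_0)$**
>
> 1. Build a locator for $G_0$ with parameter $K$, obtaining $X$.
> 2. Build a *main* instance and a *reference* instance independently, each as follows.
>    - Draw $T_0\sim\mu_{G_0}$ and its noisy copy $Y$ on $E(G_0)\setminus X$. Put $H=G_0^Y$.
>    - Build a locator for $H$ with parameter $K'$, obtaining $X'$.
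>    - Compute estimates $\widetilde\ell_f$ of $\ell_f(H)$ by (A2).
>    - Set $\rho_f=1$ on $X'$, and $\rho_f=\min\{1,(\lceil\theta\widetilde\ell_f\rceil+1)/\theta\}$ elsewhere.
>    - Initialize (A4) and the structures of Lemma 4.4 with $T_0$.

> **Algorithm 2: Update$(t)$, for $1\le t\le k$**
>
> 1. Let $U$ be the set of edges updated so far in this phase. Query the locator of $G_0$ with their endpoints, obtaining $N$. Put $A=E(G_0)\setminus(X\cup N\cup U)$.
> 2. In each instance, put $y=Y\cap A$ and define the networks $G_j^y$ with observed set $A$. Query the locator of $H$ with the endpoints of $N\cup U$, obtaining $N'$. Temporarily set $\rho_f=1$ on $N\cup N'\cup U$.
> 3. Estimate $D(y)=Z(G_t^y)/Z(G_0^y)$ by Lemma 5.2. Call the result $\widehat D$ in the main instance and $\widehat D'$ in the reference instance.
> 4. With probability $\min\{1,e^{-4/k}\widehat D/\widehat D'\}$, *accept* and output a sample of $\mu_{G_t^y}$ from the main instance. Otherwise output a fresh sample of $\mu_{G_t}$ by (A1).

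Fix $J=O(\log m)$ such that $2^{-J}$ is negligible. A network is *auxiliary* if it has one of two forms:

- $G_j^y$, for some $j\le t$;
- the smaller of $G_{j-1}^y$ and $G_j^y$, for some $1\le j\le t$, with the $j$-th updated edge added at conductance $2^{-i}$, where $0\le i\le J$.

**Lemma 5.1.** *Except with negligible probability, the rates are valid in Lemma 4.4 for every auxiliary network. The expected time per sample, averaged also over the preprocessing, is $\widetilde O(m/\theta+k^{O(1)})$.*

**Proof.** Assume that the randomized subroutines succeed, so that $|N|\le K^{22}$. An auxiliary network $H'$ differs from $H$ only on $N\cup U$. Both the number of endpoints of these edges and the total conductance change are at most $K'$.

By Lemma 4.3(b), every edge whose rate was not set to $1$ satisfies $|\ell_f(H')-\ell_f(H)|\le1/\theta$. Hence the rates are valid, and
$$\sum_f\rho_f\big(1-\ell_f(H')\big)\le2\sum_f\ell_f(H)\big(1-\ell_f(H)\big)+O(m/\theta)+|X'|+k^{O(1)}.$$
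By (2), the sum on the right adds up the posterior variances of the edge indicators of $T_0$. Outside $X$, the set $Y$ predicts each indicator with error probability $p$. So this sum has expectation at most $\mathbb E|X|+pm=O(m/\theta)$.

Start the chain from the tree $T_*$ that (A4) provides for the corresponding graph $G_j$, using the smaller graph for an intermediate network. This tree differs from $T_0$ by at most $k$ exchanges. Adjusting the stored structures takes $\widetilde O(k^{O(1)})$ time.

To compare $Z(H')$ with $Z(H)$, perform all conductance increases first. By (1), each multiplies $Z$ by at most $m^{O(1)}$, and the decreases only lower $Z$. The weight of the starting tree changes by a factor $m^{O(1)}$ per modified or exchanged edge. Therefore
$$\log\frac1{\mu_{H'}(T_*)}\le\log\frac1{\mu_H(T_0)}+O\big((|N|+k)\log m\big).$$
The first term on the right has expectation equal to the conditional entropy of $T_0$ given $X$ and $Y$. By subadditivity, this is at most $\mathbb E|X|+mp\log(e/p)=\widetilde O(m/\theta)$. Now apply (5). Failures of the subroutines cost only polynomial expected time, so their contribution is negligible. ∎

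The rates and the starting tree depend on $T_0$ and on observations outside $A$. This causes only negligible bias. Conditionally on all those data, Lemma 4.4 returns a sample negligibly far from $\mu_{H'}$.

**Lemma 5.2.** *Using $\widetilde O(k^5)$ independent exact samples from auxiliary networks, one can compute $\widehat D>0$ such that, given $y$:*

- *$|\mathbb E\widehat D/D(y)-1|$ is negligible;*
- *$\mathbb E\widehat D^2=O(D(y)^2)$;*
- *$|\log(\widehat D/D(y))|\le1/k$, except with negligible probability.*

**Proof.** Realize an insertion by adding the edge at conductance $2^{-J}$ and doubling it $J$ times. Realize a deletion in the reverse way. By (1), the steps between $0$ and $2^{-J}$ change $Z$ by a negligible relative amount, and we omit them.

Multiplying $w_e$ by $x\in\{2,1/2\}$ multiplies $Z$ by $\mathbb E\,x^{\mathbf 1[e\in T]}$, where $T$ is drawn before the change. Estimate each of these at most $kJ$ factors by an average of $h$ independent samples, and multiply the averages. The product is unbiased for the product of the factors.

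For a suitable $h=\widetilde O(k^4)$, Hoeffding's inequality bounds the relative error of every average by $1/(4k^2J)$, except with negligible probability. The relative second moment of the product is at most $(1+1/h)^{kJ}=O(1)$. ∎

Next we show that the old observation has almost the right law for the new graph. Condition on $X$ and $N$, which are independent of the trees and the noise, and assume that the first locator succeeded. Let $P_j=P_{G_j}$ be the law in (2) for the observed set $A$. Then $y$ has law $P_0$. With $D=Z(G_t)/Z(G_0)$, equation (2) gives
$$P_t(y)=P_0(y)\,D(y)/D.\tag{6}$$

**Lemma 5.3.** *There is a set $B$, of negligible probability under both $P_0$ and $P_t$, such that $|\log(D(y)/D)|\le1/k$ for all $y\notin B$.*

**Proof.** Let $G^-$ and $G^+$ be the smaller and the larger of $G_{j-1}$ and $G_j$. Let $R$ and $R_y$ be the resistances across the updated edge in $G^-$ and $(G^-)^y$. By (1) and (2),
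$$\frac{P_{G^+}(y)}{P_{G^-}(y)}=\frac{1+R_y}{1+R}\le\theta .$$
Let $B_j$ be the set on which the logarithm of this ratio exceeds $k^{-2}$ in absolute value.

Lemma 4.3(a) lets us apply Theorem 4.2 to $G^-$ with $\tau=1/K$ and $s=k$. Since $k\theta^CK^{-1/4}\le1/(2k^2)$, we obtain $P_{G^-}(B_j)\le2^{-k}$. It follows that $P_{G^+}(B_j)\le\theta2^{-k}$.

Hence, for every event $\mathcal S$ and consecutive indices $i,i'$ in either order,
$$P_{i'}(\mathcal S)\le e^{1/k^2}P_i(\mathcal S)+\theta2^{-k}.$$
Iterating shows that $P_i(B_j)=O(k\theta2^{-k})$ for all $i,j\le t$. Take $B=\bigcup_jB_j$, multiply the $t$ ratios, and use (6). ∎

### 5.3 Accuracy and Running Time

**Theorem 5.4.** *There is an absolute constant $\delta>0$ with the following property. For every fixed $c$, the problem of Section 5.1 can be solved so that, after each update, the tree is within total variation distance $m^{-c}$ of uniform. Initialization and $q$ updates take expected time*
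$$\widetilde O\big(m+q\,m^{1-\delta}\big).$$

**Proof.** Fix an update $t$. At negligible cost in total variation, assume that $T_0$ is exactly uniform in both instances and that the subroutines succeed. By Lemmas 4.4 and 5.1, we may also replace all later samples by exact independent ones.

Lemmas 5.2 and 5.3 give $|\log(\widehat D'/D)|\le2/k$, except with negligible probability. Condition on such a value of $\widehat D'$. Given $X$ and $N$, it is independent of the main instance. Put
$$\alpha=e^{-4/k}D/\widehat D'\in[e^{-6/k},1].$$

Suppose that $y\notin B$. Then $e^{-4/k}\widehat D/\widehat D'\le1$, except with negligible probability. By Cauchy–Schwarz and the second moment bound, truncating this quantity at $1$ changes its mean negligibly. So the acceptance probability given $y$ is $\alpha D(y)/D$, up to a negligible error.

By (6), the probability of seeing $y$ and accepting is $\alpha P_t(y)$, up to a negligible total error over all $y$. Here we use that $B$ is negligible under both laws. Up to negligible error, the output therefore has law
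$$\alpha\sum_yP_t(y)\,\mu_{G_t^y}+(1-\alpha)\,\mu_{G_t}=\mu_{G_t},$$
where the equality is (2).

For the running time, Algorithm 1 and (A4) cost $\widetilde O(m)$ per phase. Rejection has probability $O(1/k)$ and costs $\widetilde O(m)$. The locator queries and samples of one update cost
$$\widetilde O\big(k^5m/\theta+k^{O(1)}\big)=\widetilde O\big(m/k+k^{O(1)}\big)$$
in expectation.

Each output is stored by its difference from $T_0$. Listing the changes between consecutive outputs thus costs no more than producing them, plus $O(n)$ at the start of a phase. Our choice of $k$ gives the stated bound. ∎

**Example.** Let $G_0$ be a long path, and insert an edge between its ends. The old tree is the whole path. The noise labels a fraction of about $1/(1+\theta)$ of the observed edges as absent. These get resistance $\theta$, and the other observed edges get resistance $1/\theta$, so the total resistance hardly changes. The new posterior omits an edge of the cycle with probability proportional to its resistance. After the acceptance step and averaging over the noise, the omitted edge is uniform up to negligible error.

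For an undirected graph, add a node adjacent to all others and run independent copies of the algorithm. This maintains a list of independent, nearly uniform converging forests. Error bounds for independent samples, such as those in [1], then apply after every update.

## 6 Spanning Converging Forests of Evolving Digraphs

In this section, we determine how much a uniform forest must change when the graph is directed.

Let $G$ be a simple digraph on $n$ nodes with out-degrees $d_x$ and out-degree Laplacian $L$. A *spanning converging forest* is an acyclic set of arcs in which each node has at most one outgoing arc. Write $r(x)$ for the root reached from $x$. For a uniform forest, $\mathbb P(r(x)=i)=\omega_{xi}$, the corresponding entry of $\Omega$ [2].

We use two facts stated in [1]. First, $\omega_{ii}\le2/(2+d_i)$. Second, deleting the arc $(i,j)$ is a bijection from the forests that contain it to the forests with $r(i)=i$ and $r(j)\ne i$. In particular, this arc has probability $\omega_{ii}-\omega_{ji}$.

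**Theorem 6.1.** *Uniform converging forests of two $n$-node digraphs that differ in one arc can be coupled to differ in $O(n^{1/3})$ arcs in expectation. For all large $n$, there is such a pair for which every coupling differs in $\Omega(n^{1/3})$ arcs in expectation.*

**Proof.** *Lower bound.* Let $k\ge4$ be even. Take a node $u$ and nodes $(l,a,b)$, where $0\le l\le k$, $a\in\mathbb Z_3$ and $1\le b\le k^2$. For $0<l<k$, the node $(l,a,b)$ points to all nodes $(l\pm1,a+1,b')$. Nodes at level $k$ point only to $u$. There are no other arcs. After padding with isolated nodes, we may take $k=\Theta(n^{1/3})$.

The function $h(x)=\omega_{xu}$ depends only on the level. It satisfies $h_0=0$, $h_k=1/2$ and $(2k^2+1)h_l=k^2(h_{l-1}+h_{l+1})$. Hence
$$h_l=\frac{\sinh(\eta l)}{2\sinh(\eta k)},\qquad\cosh\eta=1+\frac1{2k^2}.$$
Here $\eta=\Theta(1/k)$, so $h_{l+1}-h_l=\Omega(1/k)$. Let $v$ be a node at level $k/2$. The same recurrence shows that its root lies strictly between levels $0$ and $k$ with probability $1-1/\cosh(\eta k/2)=\Omega(1)$.

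Insert the arc $(u,v)$. By Sherman–Morrison, the probability of each old arc $(i,j)$ changes by
$$\frac{(h(i)-h(j))\,\omega_{vi}}{2-h(v)} .$$
Each interior node has $2k^2$ outgoing arcs, so the absolute values of these changes sum to $\Omega(k)$. This sum is a lower bound on the expected difference under any coupling.

*Upper bound.* Let $u$ be the tail of the updated arc. Let $\nu$ be uniform on the forests in which $u$ is a root. This measure is the same for both digraphs. Put $h(x)=\nu(r(x)=u)$, and add a symbol $\Delta$ with $h(\Delta)=0$.

Consider the walk that moves from $i$ to a uniform element of $N^+(i)\cup\{\Delta\}$, where $N^+(i)$ is the set of out-neighbors, and stops at $u$ or $\Delta$. The function $h$ is a martingale along this walk. Fix a starting node $x$. For $i\ne u$, each possible step out of $i$ is taken $\pi_i=\nu(r(x)=i)$ times in expectation.

Let $\Psi$ be a function of arc sets that is $1$-Lipschitz for symmetric difference, with $\mathbb E_\nu\Psi=0$. Consider
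$$\sum_{i\ne u}\ \sum_{F:\,r(x)=i}\nu(F)\sum_{j\in N^+(i)\cup\{\Delta\}}\big(h(j)-h(i)\big)\,\Psi\big(F+(i,j)\big),$$
where $F+(i,\Delta)$ means $F$. Group the terms by the arc set $F+(i,j)$.

- If it contains a cycle, it occurs once for each arc of that cycle, and the coefficients cancel.
- If it is a forest, the coefficients telescope along the path from $x$ to $\mathbf 1[r(x)=u]-h(x)$.

So the sum equals $\mathbb E_\nu[\Psi\,\mathbf 1[r(x)=u]]$. By harmonicity, we may also subtract $\Psi(F)$ in each inner sum. Therefore
$$\big|\mathbb E_\nu[\Psi\,\mathbf 1[r(x)=u]]\big|\le\Lambda_x:=\sum_{i\ne u}\pi_i\sum_{j\in N^+(i)\cup\{\Delta\}}|h(j)-h(i)|.\tag{7}$$

We claim that $\Lambda_x=O(n^{1/3})$. For dyadic $\varepsilon$, let $J_\varepsilon$ be the expected number of martingale jumps with size in $(\varepsilon,2\varepsilon]$. The expected quadratic variation is at most $1$, so $J_\varepsilon\le\varepsilon^{-2}$.

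For a second bound, partition $[0,1]$ into intervals $I$ of length $\varepsilon$, and let $J_{\varepsilon,I}$ be the contribution of jumps that start in $I$. Let $I^+$ be the $2\varepsilon$-neighborhood of $I$. Take a convex $5\varepsilon$-Lipschitz function with second derivative $\mathbf 1_{I^+}$. Its expected total increase along the martingale is at most $5\varepsilon$. Each counted jump exceeds the linear approximation by at least $\varepsilon^2/2$. Hence $J_{\varepsilon,I}\le10/\varepsilon$.

Also $J_{\varepsilon,I}\le\pi(I)n_I$, where $\pi(I)=\sum_{i\ne u:\,h(i)\in I}\pi_i$ and $n_I$ counts the states with $h$-value in $I^+$. We have $\sum_I\pi(I)\le1$ and $\sum_In_I=O(n)$. By Cauchy–Schwarz,
$$J_\varepsilon\le\sum_I\sqrt{10\pi(I)n_I/\varepsilon}=O\big(\sqrt{n/\varepsilon}\big).$$
Thus $\Lambda_x=O\big(\sum_\varepsilon\min\{1/\varepsilon,\sqrt{n\varepsilon}\}\big)=O(n^{1/3})$, as claimed.

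Finally, let $\mu$ be the uniform forest measure of either digraph. Delete the outgoing arc of $u$, if there is one. The bijection and (7) give
$$|\mathbb E_\mu\Psi|\le1+\omega_{uu}\sum_{x\in N^+(u)}\Lambda_x=O(n^{1/3}),$$
because $\omega_{uu}d_u\le2$. Kantorovich duality now provides the coupling. ∎

Alternately inserting and deleting $(u,v)$ forces $\Omega(n^{1/3})$ expected changes per update. This remains true with total variation error $1/n$, which alters the arc probabilities by only $O(1)$ in total. The bound does not contradict the inclusion theorems of [1], which concern a reweighted list. The matching upper bound counts arc changes and makes no claim about running time.

## 7 Conclusions

In this paper, we showed that a nearly uniform spanning tree of an arbitrary connected undirected graph can be maintained under edge insertions and deletions in sublinear amortized time. For converging forests of digraphs, we found the optimal number of changes per update to be $\Theta(n^{1/3})$.

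Our exponent $\delta$ is very small, and the algorithm is not intended for practical use. It assumes unit conductances and an update sequence independent of its randomness. Future work includes allowing general weights, reaching $n^{1-\delta}$ time on dense graphs, and deciding whether subpolynomial update time is possible.
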